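# DEAF POLICIES PUT A SHARP CEILING ON HEARING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spoken agent gains at most $R\sqrt{I/2}$ from hearing, where $R$ is the range of returns and $I$ is the information the voice carries over a conversation (Anonymous, 2027). That information must be measured under the optimal hearing policy. We determine how far the bound extends to deaf policies, which record the audio but act on the transcript alone, in the same finite model with a fixed population of users. Let $J$ be the largest total information, over all deaf policies, that the voice carries about the whole hidden state beyond the transcript. Over all problems and horizons, the supremum of the gain, in units of $R$, is an explicit function $\Gamma(J)$. For small $J$ it is $\sqrt{J/2}+J/4+O(J^{3/2})$, so the original constant survives to first order. The square-root inequality itself fails at every $J\in(0,1]$, and one nat can buy arbitrarily close to the entire range of returns. At each fixed horizon, one family of examples is extremal for every linear trade-off between the two values and the information. When the information also conditions on earlier voices, the worst-case gain is $\sqrt{I/2}+\Theta(I)$ as $I\to0$. The results rest on a sharp form of Fano's inequality for conditional divergences averaged under the reference law.

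## 1 INTRODUCTION

A team runs a telephone agent that reads transcripts. It has recorded the calls and can label what each caller wanted and felt. Before building an agent that acts on the voice, it would like to know the most that such an agent could gain.

Anonymous (2027) bound this value of hearing by $R\sqrt{I/2}$, with a sharp constant. However, their information is taken under the policy whose gain is being bounded. Applied to a deaf policy, the theorem bounds an advantage that is already at most zero. To bound every listener, it needs the conversations of the best one.

Deaf conversations can differ from those in two ways. A listener reaches transcripts that a deaf policy rarely sees. Its acts also reveal what it heard, so even the same transcript implies a different law of the user's state. Majumdar et al. (2023) bound the value of a robot's sensor from open-loop measurements, but they apply a one-step inequality at every step, and the slack accumulates with the horizon.

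**A deaf ceiling.** We find the best possible bound in terms of the information that deaf policies record. For every pair of values, one with hearing and one without, we give the least information that some deaf policy must record. The bound has no factor for the mismatch between policies, and the horizon enters only through $R$.

**Findings.** When the information is small, measuring it under deaf policies costs almost nothing. The ceiling rises from $\sqrt{J/2}$ by about $J/4$.

When the information is not small, the square-root bound fails badly. At half a nat the gain can approach $0.68$ of the range, against a nominal $0.5$. At one nat it can approach the whole range, which in a single decision takes unbounded information.

A few turns are enough for most of this effect. Raising the chance of success from $\varepsilon$ to nearly one takes $\log(1/\varepsilon)$ nats with one listening turn, and about the $n$-fold iterated logarithm with $n$ turns.

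Section 2 states the bounds, and Section 3 builds the examples that meet them.

## 2 PROBLEM FORMULATION

We recall the model and give the ceiling over all horizons. We then fix the horizon, and last let the measurement condition on earlier voices. The proofs are in Appendix A. Logarithms are natural.

**Definition 1 (Two-channel conversation problem; Anonymous, 2027).** All sets are finite. The hidden state $x_t=(\theta,e_t)$ has a fixed type and a moving affect, and $x_1\sim\mu$. At turn $t$ the transcript is $h_t=(a_1,w_1,\dots,a_{t-1},w_{t-1})$ and the system picks an act $a_t$. A continuing act is followed by a new state, words and a voice:
$$x_{t+1}\sim T(\cdot\mid x_t,a_t),\qquad w_t\sim p_w(\cdot\mid x_{t+1},h_t,a_t),\qquad z_t\sim p_z(\cdot\mid x_{t+1},h_{t+1}).$$
The ending acts include *fold*, and one of them must be taken by turn $H$. Ending at turn $\tau$ returns $r(\theta,a_\tau)-c\tau$, with $r\in[0,1]$ and $c>0$. A hearing policy sees $h_t$ and $z_{1:t-1}$, and a deaf policy sees only $h_t$.

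Write $V(\pi)$ for expected return and $R=1+c(H-1)$. The normalized value $\bar V(\pi)=(V(\pi)+cH)/R$ lies in $[0,1]$. Let $p^*$ and $q^*$ be its maxima over hearing and deaf policies, so the value of hearing is $R(p^*-q^*)$.

**Two measurements.** For a policy $\sigma$, with turns after the end contributing zero, put
$$J(\sigma)=\sum_{t<H}I_\sigma(x_{t+1};z_t\mid h_{t+1}),\qquad I(\sigma)=\sum_{t<H}I_\sigma(x_{t+1};z_t\mid h_{t+1},z_{1:t-1}).$$
The first scores each utterance's audio against the transcript so far, as the corpus measurements of Anonymous (2027) do. The second is the sum in their Theorem 2, which for an optimal hearing policy $\pi^*$ gives
$$p^*-q^*\le\sqrt{I(\pi^*)/2}.\tag{1}$$
Since $z_t$ depends on the past only through $(x_{t+1},h_{t+1})$, we have $I(\sigma)\le J(\sigma)$.

Let $J^*$ and $I^*$ be the maxima of these sums over **deaf** policies. All deaf policies induce the same law of the hidden state given the transcript. So $J^*$ is the value of a planning problem on transcripts, in which each turn's reward is a difference of two optimal log-losses.

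**Any horizon.** In one decision, raising a success probability from $q$ to $p$ takes at least $\mathrm{kl}(p\|q)$ nats, the divergence between two coins. This is Fano's inequality. Its counterpart for a conversation is
$$d(p\|q)=\sup_{u>0}\Big\{u\log p+\int_q^1\big(1-e^{-u/s}\big)\,ds\Big\}\qquad(0\le q<p\le1),\tag{2}$$
with $d(p\|q)=0$ when $p\le q$. It is nonnegative and nonincreasing in $q$. Unlike $\mathrm{kl}$, it is bounded: $d(p\|q)\le d(1\|q)=1-q$.

**Theorem 1 (The deaf ceiling).** *In every two-channel conversation problem, each hearing policy $\pi$ has a deaf policy $\sigma$ with $J(\sigma)\ge d(\bar V(\pi)\|\bar V(\sigma))$. Hence*
$$J^*\ \ge\ d(p^*\|q^*).$$
*Conversely, for all $0\le q<p\le1$ there is a sequence of problems along which $(p^*,q^*,J^*,R)\to(p,q,d(p\|q),1)$.*

The deaf policy runs $\pi$ on dubbed audio, drawn from the law of the voice given the transcript. The real and dubbed conversations differ only in their voices. The chain rule behind (1) averages the divergences of those voices over real conversations, whereas $J(\sigma)$ averages them over dubbed ones. The following inequality handles that average.

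**Lemma 1 (Fano's inequality under the reference law).** *Let $P$ and $Q$ be laws of a finite sequence on finite sets, specified by kernels $P_t$ and $Q_t$ for each coordinate given the earlier ones. Put*
$$K=\mathbb E_Q\sum_t\mathrm{KL}(P_t\|Q_t).$$
*Then $K\ge d(\mathbb E_Pf\,\|\,\mathbb E_Qf)$ for every function $f$ of the sequence with values in $[0,1]$.*

Maximizing $p-q$ gives the replacement for the square root. Let $\Gamma(J)$ be the supremum of $p^*-q^*$ over all problems with $J^*\le J$. Write $\Delta(u,v)=\int_u^ve^{-s}\,ds/s$ and $\mathrm{li}(y)=\int_0^y ds/\log s$.

**Corollary 1 (The largest gain).**

*(i) For $\lambda>0$, let $v=-\log(1-\lambda)$ if $\lambda<1$ and $v=\infty$ otherwise. The equation $ue^{\Delta(u,v)}=\lambda$ has one solution $u\in(0,v)$, and*
$$\Gamma\Big(1-e^{-u}-\frac{\lambda u}{v}\Big)=\frac u\lambda-\frac uv .$$
*These arguments of $\Gamma$ cover $(0,1)$.*

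*(ii) $\Gamma(J)=e^{\mathrm{li}(1-J)}$ for $J_0\le J<1$, where $J_0\approx0.49$ is the argument at $\lambda=1$. Moreover, $\Gamma(J)=1$ exactly when $J\ge1$.*

*(iii) $\Gamma(J)>\sqrt{J/2}$ for $0<J\le1$, and $\Gamma(J)=\sqrt{J/2}+J/4+O(J^{3/2})$ as $J\to0$.*

**A fixed horizon.** The extremal problems have a simple form. A *ladder* is a list of rungs $(\alpha_t,\beta_t)$ with $0<\beta_t\le\alpha_t\le1$. A listener passes rung $t$ with probability $\alpha_t$, and a deaf policy with probability $\beta_t$. One failure loses the reward and silences the voice. A ladder has the three numbers
$$p=\prod_t\alpha_t,\qquad q=\prod_t\beta_t,\qquad K=\sum_t\beta_1\cdots\beta_{t-1}\,\mathrm{kl}(\alpha_t\|\beta_t).$$

**Theorem 2 (Ladders are extremal at every horizon).** *For $n\ge1$ and $\lambda,\nu>0$,*
$$\sup_{\text{problems with }H=n+1}(\lambda p^*-\nu q^*-J^*)\ =\sup_{\text{ladders with }n\text{ rungs}}(\lambda p-\nu q-K).$$

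An optimization over all state spaces, channels and payoffs thus reduces to $2n$ numbers. When the listener almost always succeeds, it can be solved outright. Let $\psi(y)=1+\log y$, and let $\psi^n$ be its $n$-fold iterate.

**Corollary 2 (One logarithm per turn).** *For $0<\varepsilon<1$, let $J_n(\varepsilon)$ be the infimum of $\liminf J^*$ over sequences of problems with $H=n+1$, $p^*\to1$ and $\limsup q^*\le\varepsilon$. Then*
$$J_n(\varepsilon)=\sup_{\nu\ge1}\{\psi^n(\nu)-\nu\varepsilon\},\qquad \psi^n(1/\varepsilon)-1\le J_n(\varepsilon)\le\psi^n(1/\varepsilon).$$

**Earlier voices.** The sum $J^*$ counts a fact again each time the voice repeats it, so it can be far larger than $I^*$. The smaller sum still gives a ceiling with the same leading term.

**Theorem 3 (The original terms, under deaf policies).** *There is an absolute constant $C$ such that every two-channel conversation problem satisfies*
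$$p^*-q^*\le\sqrt{I^*/2}+C\,I^* .$$
*The supremum of $p^*-q^*$ over problems with $I^*\le I$ is at least $\Gamma(I)$. It is therefore $\sqrt{I/2}+\Theta(I)$ as $I\to0$.*

The proof sets aside the hidden paths on which the voice has already said a great deal. On the remaining paths the earlier voices form a weak channel, and conditioning on a weak channel removes only a small fraction of what the next voice says.

## 3 EXAMPLES

Section 3.1 turns a ladder into a conversation. The later subsections test three ways in which one might hope to strengthen the bounds.

### 3.1 Building a ladder

**Proposition 1 (Ladders are conversations).** *For every ladder with $n\ge1$ rungs there is a sequence of problems with $H=n+1$ and $I^*=J^*$ along which $(p^*,q^*,J^*,R)\to(p,q,K,1)$.*

*Proof.* By continuity we may take the $\beta_t$ rational. Choose $N\ge2$ with every $N\beta_t$ an integer. The continuing acts are $1,\dots,N$. Let $S_1,\dots,S_n$ be independent uniform sets of acts with $|S_t|=N\beta_t$.

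The type consists of $S_n$ and an independent key, uniform on $M$ values. An ending act names a key and an element of $\{1,\dots,N\}$. It pays $1$ if the key is right and the element lies in $S_n$. All other endings, fold included, pay $0$.

The user is *engaged* at turn 1. At turn $t=2,\dots,n$ she remains engaged if $a_t\in S_{t-1}$, and otherwise disengages for good. The affect holds the turn number, her engagement and the current set, drawn when its turn comes if $t<n$. Her words say whether she is engaged, and at turn $n$ an engaged user also says the key. While she is engaged, $z_t$ is uniform on $S_t$ with probability $\alpha_t$ and uniform on its complement otherwise. Afterwards the voice is constant.

Given the transcript and the earlier voices, $S_t$ is uniform. An engaged turn therefore has a uniform voice and contributes $\mathrm{kl}(\alpha_t\|\beta_t)$ to both measurements. A deaf choice lies in $S_t$ with probability $\beta_t$. So a deaf policy records an engaged turn $t$ with probability at most $\beta_1\cdots\beta_{t-1}$, with equality if it never ends early. This gives $I^*=J^*=K$.

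Given $z_t$, the act it names lies in $S_t$ with probability $\alpha_t$. Any other act does so with probability $(N\beta_t-\alpha_t)/(N-1)\le\alpha_t$. A key that was not spoken is guessed with probability $1/M$. The best expected ending payoffs with and without hearing are thus within $1/M$ of $p$ and $q$. Let $M\to\infty$ and $c\to0$. □

### 3.2 Does the square-root bound hold under deaf policies?

No, and two listening turns are enough to break it. Take the rungs $(1,\frac12)$ and $(1,\frac14)$. The gain approaches $7/8$. A deaf policy records the second voice only half the time, so
$$I^*=J^*=\log2+\tfrac12\log4=\log4,\qquad \sqrt{J^*/2}\approx0.833<0.875 .$$
By Corollary 1(iii), longer ladders break the bound at every level of information up to one nat, however small.

### 3.3 Does a gain near the whole range need much information?

No: one nat is the threshold. Take $n$ rungs equal to $(1,1-1/N)$. At each turn one of $N$ acts would offend the user, and her voice names a single act that would not. A listener never offends her. A deaf policy does so after $N$ turns on average, and so records at most $N\log\frac N{N-1}$ nats. As $N$ and $n/N$ grow, the information tends to one nat and the gain to the whole range. Corollary 1(ii) shows that no smaller budget allows this.

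Short conversations come close. At $H=8$, the horizon of the simulator of Anonymous (2027), Corollary 2 raises the value from $0.001$ to nearly $1$ with at most $\psi^7(1000)<1.37$ nats. One listening turn needs $6.9$.

The example also shows that the deaf ceiling can be informative when (1) is not. Put a rung $(\varepsilon,\varepsilon)$ in front. Then $J^*$ is about $\varepsilon$, and Corollary 1 caps the gain near $\sqrt{\varepsilon/2}$. The optimal listener records about $\varepsilon n/N$ nats, so (1) becomes vacuous as $n$ grows.

### 3.4 Can $I^*$ replace $J^*$ in the exact curve?

No. Let the conversation run in rounds of two turns. Each round draws an offending act uniformly from $\{1,2,3\}$, and the first voice names one of the other two at random. If the system's next act does not offend, the second voice names the one act that is neither offending nor just used, and the system must take it. Any failure disengages the user, as in Section 3.1. After the last round an engaged user says the key, which the ending act must name.

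A listener passes every round, and a deaf policy passes each with probability at most $1/3$. The first voice carries $\log\frac32$ nats. Given the first voice, the second carries $\log2$ if the deaf act happened to equal the first voice, which has probability $1/3$, and nothing otherwise. Hence
$$I^*\le\tfrac32\big(\log\tfrac32+\tfrac13\log2\big)<0.955 .$$
With many rounds, many keys and a small turn cost, the gain tends to $1>\Gamma(0.955)$.

**Limitations.** We do not know the exact curve for $I^*$, and we have not optimized $C$. Sharpness is approached with growing act sets and a vanishing turn cost.

The maximum over deaf policies cannot be replaced by the deployed one. In the first example of Section 3.3 we may take $q+1/M<c\ll1/H$, and the best deaf policy then ends at once and records nothing. Estimating $J^*$ therefore takes exploration, for which we give no finite-sample guarantee.

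The labels must also cover the whole hidden state. If the last rung is $(1,1)$, the voice says nothing about the type, whatever the gain.

## 4 RELATED WORK

**The value of a channel.** The model, and the device of feeding a policy fake voices, come from Anonymous (2027). The closest bound from deaf measurements is that of Majumdar et al. (2023), who invert Fano's inequality step by step along open-loop action sequences. When $J$ nats are spread evenly over $n$ steps, each such inversion at an interior value adds an amount of order $\sqrt{J/n}$. Iterating it therefore loses all force as $n$ grows, while Theorem 1 does not depend on $n$.

**Lineage.** The order $\sqrt K$ for total variation in the setting of Lemma 1 is known. Kabanov et al. (1986) bound the variation distance by the Hellinger process under either law, which yields $\mathrm{TV}\le\sqrt{2K}$, twice the sharp leading term. Foster et al. (2024) prove subadditivity of squared Hellinger distance with constant 7. Sriraman et al. (2026) control imitation regret by divergences along the learner's own rollouts. What we add is the exact relation among $K$ and the two expectations, its extremizers at every horizon, and their realization as conversations.

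For one step the relation is Fano's inequality for bounded variables (Gerchinovitz et al., 2020), and the analogue of $\Gamma$ is the curve of Fedotov et al. (2003). Our proof uses the special-function method of Burkholder (1984). Martingales that creep upward and jump down once also make the causal Pinsker inequality of Beiglböck & Zona (2025) sharp, where the cost is the ordinary relative entropy. The contraction bound used for Theorem 3 appears in Ordentlich & Polyanskiy (2022).

## 5 CONCLUSION

The value of hearing can be bounded without running a policy that hears. If no deaf policy records more than $J$ nats about the hidden state, no listener gains more than $R\,\Gamma(J)$, and no smaller function of $J$ is valid for all problems. A small measurement rules out a large gain almost as firmly as one taken under the best listener. A measurement of one nat, on its own, rules out nothing.

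## REFERENCES

Anonymous. Hearing has a computable ceiling. Under review at ICLR, 2027.

M. Beiglböck and M. Zona. Pinsker's inequality for adapted total variation. arXiv:2506.22106, 2025.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

A. Fedotov, P. Harremoës, and F. Topsøe. Refinements of Pinsker's inequality. *IEEE Transactions on Information Theory*, 49, 2003.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.

S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 35, 2020.

Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71, 1986.

A. Majumdar, Z. Mei, and V. Pacelli. Fundamental limits for sensor-based robot control. *International Journal of Robotics Research*, 2023. arXiv:2202.00129.

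O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Transactions on Information Theory*, 68, 2022.

V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

## A PROOFS

Tools: put $\varphi(\rho)=\rho\log\rho-\rho+1\ge0$. If $\rho=dP/dQ$, then $\mathrm{KL}(P\|Q)=\mathbb E_Q\varphi(\rho)$ and $\mathrm{TV}(P,Q)=\mathbb E_Q(1-\rho)^+$. For real $\xi$, we have $\xi\rho-\varphi(\rho)\le e^\xi-1$. The squared Hellinger distance $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is at most $\mathrm{KL}(P\|Q)$. We write $k(u)=e^{-u}-1+u$.

### A.1 The inequality

*Proof of Lemma 1.* Write $p=\mathbb E_Pf$ and $q=\mathbb E_Qf$, and assume $K<\infty$. Then $P_t\ll Q_t$ at every history that $Q$ reaches. Hence $L=dP/dQ$ is the product of the one-step ratios $\rho_t$, each of conditional mean one under $Q$.

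**The potential.** Let $\ell(u)=ue^{\Delta(u,\infty)}$. Its logarithmic derivative is $(1-e^{-u})/u\in(0,1)$. So $\ell$ increases from a limit $\ell_0>0$ at $u=0$ to infinity, and $\ell(u)\le\ell_0e^u$. Define
$$B(y)=0\quad(0\le y\le\ell_0),\qquad B(\ell(u))=k(u)\quad(u>0).$$
Then $B'(\ell(u))=u/\ell(u)=e^{-\Delta(u,\infty)}$ increases from zero, so $B$ is convex, nondecreasing and continuously differentiable. We claim that
$$B(y\rho)\le B(y)+yB'(y)(\rho-1)+\varphi(\rho)\qquad(y,\rho\ge0).\tag{3}$$

First let $y=\ell(u)$. Hold $y'=y\rho$ fixed and regard the right side as a function of $u$:
$$g(u)=k(u)+u(\rho-1)+\varphi(\rho)=e^{-u}\varphi(\rho e^u),\qquad\rho=y'/\ell(u).$$
It is nonnegative, which settles the case $y'\le\ell_0$. If $y'>\ell_0$, put $s=\log(\ell(u)/y')$, so that $s<u$. Differentiating gives
$$g'(u)=\rho e^{-u}\,s\,\Big[\frac{e^u-1}{u}-\frac{e^s-1}{s}\Big].$$
The bracket is positive, because $(e^s-1)/s$ increases on the real line. So $g$ is smallest at $s=0$, where it equals $B(y')$.

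This proves (3) for $y>\ell_0$, and by continuity for $y=\ell_0$. For $y<\ell_0$, use $B(y\rho)\le B(\ell_0\rho)\le\varphi(\rho)$.

**Truncation.** Fix $0<u<v<\infty$ and put $b=\ell(v)$. The tangent to $B$ at $b$ is $\Lambda(y)=vy/b-(1-e^{-v})$. Let $B_v$ equal $B$ on $[0,b]$ and $\Lambda$ beyond. By convexity, $\max(0,\Lambda)\le B_v\le B$.

The function $B_v$ also satisfies (3). For $y\le b$ this follows from $B_v\le B$. For $y>b$, the difference $B_v-\Lambda$ is nonincreasing, so
$$(B_v-\Lambda)(y\rho)\le(B_v-\Lambda)(b\rho)\le\varphi(\rho),$$
which is (3) at $y$.

**Summation.** Apply (3) for $B_v$ along the martingale $\ell(u)\rho_1\cdots\rho_t$. The linear terms have mean zero, so $\mathbb E_QB_v(\ell(u)L)\le k(u)+K$. Since $f\in[0,1]$, we have $B_v(\ell(u)L)\ge f\,\Lambda(\ell(u)L)$. Taking expectations,
$$u\,e^{\Delta(u,v)}\,p-(1-e^{-v})\,q\ \le\ k(u)+K.\tag{4}$$
This extends to $v=\infty$ by a limit.

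Now suppose $p>q$ and take $v=u/q$, read as $\infty$ if $q=0$. Integration by parts gives
$$\int_q^1(1-e^{-u/s})\,ds=1-e^{-u}-q(1-e^{-v})+u\Delta(u,v).\tag{5}$$
Substituting $e^\Delta p\ge1+\Delta+\log p$ into (4) and using (5), we obtain
$$K\ge u\log p+\int_q^1(1-e^{-u/s})\,ds$$
for every $u>0$. □

### A.2 The ceiling and its sharpness

**Dubbing.** Under any deaf policy, the law of the hidden path given the transcript is proportional to $\mu(x_1)\prod T\,p_w$. The policy's factors cancel and the voices sum out. Call this law the deaf posterior.

Given a hearing policy $\pi$ and kernels $\bar p(\cdot\mid h_{t+1})$, let $P$ be the law of states, acts, words and voices under $\pi$. Let $Q$ be the same law with $\bar p$ in place of $p_z$. Finished conversations are padded with a fixed symbol.

Under $Q$, the factors for acts and voices do not involve the hidden path. Summing them over the voices and taking successive ratios defines a deaf policy $\sigma(a_t\mid h_t)$. The hidden path and the transcript have the same joint law under $\sigma$ as under $Q$. In particular, the normalized return $f$ has $\mathbb E_Pf=\bar V(\pi)$ and $\mathbb E_Qf=\bar V(\sigma)$.

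*Proof of Theorem 1.* Let $\bar p(\cdot\mid h_{t+1})$ be the mixture of $p_z(\cdot\mid x_{t+1},h_{t+1})$ over the deaf posterior, and any law at impossible transcripts. Only the voice kernels of $P$ and $Q$ differ, so
$$K=\mathbb E_\sigma\sum_{t<\tau}\mathrm{KL}\big(p_z(\cdot\mid x_{t+1},h_{t+1})\,\big\|\,\bar p(\cdot\mid h_{t+1})\big)=J(\sigma).$$
Lemma 1 gives the first claim. For the second, take $\pi$ optimal and use $\bar V(\sigma)\le q^*$.

For the converse, Proposition 1 shows that it is enough to find ladders. Suppose $0<q<p<1$. The expression in (2) has derivative $\log p+\int_q^1e^{-u/s}\,ds/s$, which decreases from $\log(p/q)>0$ to $\log p<0$. At its root $u$, with $v=u/q$, equation (5) gives
$$p=e^{-\Delta(u,v)},\qquad d(p\|q)=1-e^{-u}-q(1-e^{-v}).\tag{6}$$
The same computation holds for $q=0$ with $v=\infty$.

For $q>0$, put $\epsilon=\frac1n\log\frac1q$ and $s_t=e^{-t\epsilon}$, and choose
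$$\beta_t=e^{-\epsilon},\qquad\alpha_t=\exp\Big(-\int_{s_t}^{s_{t-1}}e^{-u/s}\,\frac{ds}s\Big).$$
The two products are $q$ and $p$. Uniformly in $t$, $\mathrm{kl}(\alpha_t\|\beta_t)=\epsilon\,\varphi(e^{-u/s_{t-1}})+O(\epsilon^2)$. So, as $n\to\infty$,
$$K\to\int_q^1\varphi(e^{-u/s})\,ds=\Big[s(1-e^{-u/s})\Big]_q^1=d(p\|q).$$
If $p=1$, take $\alpha_t=1$, and then $K\to1-q$. The case $q=0$ follows by letting $q\downarrow0$, since $|d(p\|q)-d(p\|0)|\le q$ for $q<p$. □

*Proof of Corollary 1.* (i) The equation for $u$ reads $\ell(u)=\lambda e^{\Delta(v,\infty)}$. Put $G(u)=\log(\ell(u)/\ell_0)=\int_0^u(1-e^{-s})\,ds/s$. For $\lambda\le1$ the equation is equivalent to
$$G(u)=\int_0^\lambda\Big(\frac1t+\frac1{\log(1-t)}\Big)dt.\tag{7}$$
Indeed, $\log\lambda+\Delta(v,\infty)$ has derivative $1/\lambda-1/v$ in $\lambda$, and tends to $\log\ell_0$ as $\lambda\to0$.

This derivative equals $\frac12+\frac12\coth\frac v2-\frac1v$, which exceeds $\frac12$. So (7) has a unique solution $u>0$, and $u<v$ because $\lambda<v$. For $\lambda>1$ the equation is $\ell(u)=\lambda$, which also has a unique solution since $\ell$ increases to infinity.

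With these $u$ and $v$, inequality (4) gives, for any $P$, $Q$ and $f$ as in Lemma 1,
$$\lambda(\mathbb E_Pf-\mathbb E_Qf)\le k(u)+K.\tag{8}$$
By dubbing, $\lambda\Gamma(J)\le k(u)+J$ for every $J$.

Now take $(p,q)=(u/\lambda,u/v)$. By (6), $d(p\|q)=J_\lambda:=1-e^{-u}-\lambda u/v>0$. Also $\lambda(p-q)=k(u)+J_\lambda$. Ladders approach $(p,q,J_\lambda)$. A first rung $(1-\eta,1-\eta)$ multiplies all three of their numbers by $1-\eta$, so they can approach it with $K<J_\lambda$. Hence $\Gamma(J_\lambda)=p-q$. The function $J_\lambda$ is continuous, with limits $0$ and $1$, so it covers $(0,1)$.

(ii) For $\lambda\ge1$, $J_\lambda=1-e^{-u}$ and $\Gamma(J_\lambda)=e^{-\Delta(u,\infty)}=e^{\mathrm{li}(e^{-u})}$. This is below $1$ and tends to $1$. Since $\Gamma$ is nondecreasing and at most $1$, the threshold follows.

(iii) Since $G(u)\le u$, we have $k'=uG'\ge GG'$, and so $k\ge G^2/2$. For $\lambda\le1$, equation (7) gives $G(u)>\lambda/2$. Therefore
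$$\Gamma(J_\lambda)=\frac{J_\lambda+k(u)}\lambda>\frac{J_\lambda}\lambda+\frac\lambda8\ge\sqrt{J_\lambda/2}.$$
This covers $0<J\le J_0$. At $\lambda=1$ we have $\Gamma(J_0)=u>\frac12$, which covers $J_0\le J\le\frac12$. For $\frac12<J\le1$, the pair $(p,q)=(1,1-J)$ gives $\Gamma(J)\ge J>\sqrt{J/2}$.

Finally, the integrand in (7) is $\frac12+\frac t{12}+O(t^2)$, so $u=\frac\lambda2+\frac{5\lambda^2}{48}+O(\lambda^3)$. It follows that
$$\Gamma(J_\lambda)=\frac\lambda4+\frac{3\lambda^2}{32}+O(\lambda^3),\qquad J_\lambda=\frac{\lambda^2}8+\frac{\lambda^3}{16}+O(\lambda^4).$$
Thus $\Gamma(J_\lambda)-\sqrt{J_\lambda/2}=\lambda^2/32+O(\lambda^3)$, which is the stated expansion. □

### A.3 A fixed horizon

*Proof of Theorem 2.* Proposition 1 shows that the left side is at least the right. For the reverse, give a ladder the cost $m=\nu q+K$. The empty ladder has $(p,m)=(1,\nu)$. Putting a rung $(\alpha,\beta)$ in front of a ladder $(p',m')$ gives
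$$p=\alpha p',\qquad m=\mathrm{kl}(\alpha\|\beta)+\beta m'.$$
Let $F_j(y)$ be the supremum of $yp-m$ over ladders with at most $j$ rungs and the extra pair $(p,m)=(0,0)$. We prove that, for $y\ge0$ and finitely valued $\rho\ge0$ of mean one,
$$\mathbb E\big[F_j(y\rho)-\varphi(\rho)\big]\le F_{j+1}(y).\tag{9}$$

This implies the theorem. Dub the optimal hearing policy as in Theorem 1, and apply (9) at each of the $n$ voices. Since $F_0(y)=(y-\nu)^+$,
$$\lambda p^*-\nu q^*-J^*\le\mathbb E_Q(\lambda L-\nu)^+-J(\sigma)\le F_n(\lambda).$$
Rungs $(1,1)$ pad a short ladder, and a rung $(\eta,\eta)$ approximates the extra pair. So $F_n(\lambda)$ is the right side of the theorem.

**Removing a rung.** If $0<\kappa\le1-m$, then
$$\frac{\log(1+m/\kappa)}{p}\ge\frac{\log(1+m'/\kappa)}{p'}.\tag{10}$$
To see this, put $\kappa'=1-m$. The variational formula for $\mathrm{kl}$, followed by $\log y\le y-1$, gives
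$$\alpha\log(1+m'/\kappa')\le\mathrm{kl}(\alpha\|\beta)+\log\frac{\kappa'+\beta m'}{\kappa'}\le-\log\kappa'=\log(1+m/\kappa').$$
The concave function $t\mapsto(1+m't)^\alpha-1-mt$ thus vanishes at $0$ and is nonpositive at $1/\kappa'$. It is therefore nonpositive at $1/\kappa\ge1/\kappa'$, which is (10).

**Adding a rung.** Fix any $\kappa\in(0,1)$ with $\kappa-1-\log\kappa>F_{j+1}(y)$. Every ladder with at most $j$ rungs and $m\ge1-\kappa$ satisfies
$$yp\le\log(1+m/\kappa).\tag{11}$$
Otherwise, put in front of it the rung $\beta=(1-\kappa)/m$, $\alpha=\beta(\kappa+m)$. This is a valid rung, with $1-\alpha=\kappa(1-\beta)$. The new ladder would have value
$$\alpha yp-\alpha\log(1+m/\kappa)-\log\kappa-(1-\kappa)>F_{j+1}(y),$$
a contradiction.

**Two cases.** For every real $\xi$ and every pair $(p,m)$,
$$y\rho p-m-\varphi(\rho)-\xi(\rho-1)\le e^{yp-\xi}-1-m+\xi.\tag{12}$$

Suppose first that the empty ladder satisfies (11). By (10) and induction on the number of rungs, so does every ladder with at most $j$ rungs. So does the extra pair. With $\xi=-\log\kappa$, the right side of (12) is then at most $\kappa-1-\log\kappa$.

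Suppose instead that the empty ladder violates (11). Then $\nu<1-\kappa$ and $e^y>1+\nu/\kappa>1/\kappa_0$, where $\kappa_0=1-\nu$. Every ladder satisfies $\log(1+m/\kappa_0)\ge p\log(1/\kappa_0)$. This is immediate when $m\ge\nu$, and otherwise follows by induction from (10) at $\kappa_0$. Hence
$$m+\kappa_0\ge\kappa_0^{1-p}\ge e^{-y(1-p)},$$
and this also holds for the extra pair. With $\xi=y$, the right side of (12) is at most $y-\nu\le F_{j+1}(y)$.

In either case, take the supremum over $(p,m)$ in (12) and then the expectation. The left side of (9) is at most $\kappa-1-\log\kappa$, which can be chosen arbitrarily close to $F_{j+1}(y)$. □

*Proof of Corollary 2.* A ladder has $p=1$ exactly when every $\alpha_t=1$. For $m'\ge1$, the minimum of $\log(1/\beta)+\beta m'$ is $\psi(m')$, attained at $\beta=1/m'$. So for $\nu\ge1$ the least cost of such a ladder is $\psi^n(\nu)$. The minimizer has $q=\prod_{j=0}^{n-1}1/\psi^j(\nu)$, which falls continuously from $1$ to $0$ as $\nu$ grows.

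Choose $\nu$ so that $q=\varepsilon$. Proposition 1 then gives $J_n(\varepsilon)\le\psi^n(\nu)-\nu\varepsilon$. Choosing $\nu=1/\varepsilon$ instead gives $q\le\varepsilon$ and $J_n(\varepsilon)\le\psi^n(1/\varepsilon)$.

Conversely, for any $\nu\ge1$ and $\lambda>0$, Theorem 2 gives
$$\nu\varepsilon+J_n(\varepsilon)\ge\inf_{\text{ladders with }n\text{ rungs}}\{\lambda(1-p)+\nu q+K\}.$$
As $\lambda\to\infty$, near-minimizers have every $\alpha_t\to1$ and $K$ bounded. This keeps $\beta_1$, then $\beta_2$, and so on away from zero. A subsequence converges to a ladder with $p=1$. By lower semicontinuity of $\mathrm{kl}$, the limit of the right side is at least $\psi^n(\nu)$. This proves the formula, and $\nu=1/\varepsilon$ gives the lower estimate. □

### A.4 Earlier voices

**Lemma A.1 (Weak channels; see Ordentlich & Polyanskiy, 2022).** *Let $Y$ and $Z$ be independent given $X$, all on finite sets. Suppose the laws $W_x$ of $Y$ given $X=x$ satisfy $\mathrm{Hel}^2(W_x,W_{x'})\le\eta$ for all $x,x'$. Then $I(X;Z\mid Y)\ge(1-\eta)I(X;Z)$.*

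*Proof.* For any input law $m$ and function $g$,
$$\mathbb E\,\mathrm{Var}(g(X)\mid Y)=\tfrac12\sum_{x,x'}m(x)m(x')\big(g(x)-g(x')\big)^2\sum_y\frac{W_x(y)W_{x'}(y)}{(mW)(y)}.$$
By the Cauchy–Schwarz inequality, the inner sum is at least $(\sum_y\sqrt{W_xW_{x'}})^2\ge1-\eta$. Thus $\mathrm{Var}\,\mathbb E[g(X)\mid Y]\le\eta\,\mathrm{Var}\,g(X)$.

Apply this under $m_s=m+s(m'-m)$ with $g=(m'-m)/m_s$. The identity $\mathrm{KL}(m'\|m)=\int_0^1(1-s)\sum(m'-m)^2/m_s\,ds$ then gives $\mathrm{KL}(m'W\|mW)\le\eta\,\mathrm{KL}(m'\|m)$. Taking $m$ to be the law of $X$ and averaging over its conditional laws $m'$ given $Z$ yields $I(Y;Z)\le\eta I(X;Z)$. Finally, $I(X;Z\mid Y)=I(X;Z)-I(Y;Z)$. □

*Proof of Theorem 3.* The lower bound holds because the problems of Proposition 1 have $I^*=J^*$.

For the upper bound, (8) shows that every pair in Lemma 1 has $\mathrm{TV}(P,Q)\le\Gamma(K)$. Corollary 1(iii) and $\Gamma\le1$ then give an absolute constant $C_0$ such that
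$$\mathrm{TV}(P,Q)\le\sqrt{K/2}+C_0K\le K/\lambda+\lambda/8+C_0K\qquad\text{for all }\lambda>0.\tag{13}$$

**The dub.** Fix $0<\lambda\le1/32$ and put $\delta=2\lambda$. We define the dub together with a running total $A_t$, a function of the hidden path and the transcript, starting from $A_0=0$.

Call turn $t$ *counted* if $A_{t-1}\le2\delta$. Let $\bar p(\cdot\mid h_{t+1})$ be the mixture of $p_z$ over the deaf posterior conditioned on turn $t$ being counted, or any law if that event is null. On a counted turn before the end, put
$$D_t=\mathrm{KL}\big(p_z(\cdot\mid x_{t+1},h_{t+1})\,\big\|\,\bar p(\cdot\mid h_{t+1})\big).$$
Otherwise put $D_t=0$. Set $A_t=A_{t-1}+D_t$. Let $P$, $Q$ and $\sigma$ come from dubbing the optimal hearing policy, and write $A=A_{H-1}$ and $K=\mathbb E_QA$.

**The total is nearly recorded.** Work under $\sigma$ and fix a transcript $h_{t+1}$. Let $X$ be the hidden path, $Y$ the earlier real voices and $Z$ the current real voice. Since $\sigma$ is deaf, the real voices are independent given $X$.

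On a path where turn $t$ is counted, the law of $Y$ has divergence $A_{t-1}\le2\delta$ from the product of the earlier dub kernels. By the triangle inequality, any two such laws are within $8\delta$ in $\mathrm{Hel}^2$. Being counted is a function of $X$, so the chain rule and Lemma A.1 give
$$I(x_{t+1};Z\mid Y)=I(X;Z\mid Y)\ge\Pr(\text{counted})\,I(X;Z\mid Y,\text{counted})\ge(1-8\delta)\,\mathbb E[D_t\mid h_{t+1}].$$
Averaging over transcripts and summing over turns,
$$K\le\frac{I^*}{1-16\lambda}\le(1+32\lambda)I^*\le2I^*.\tag{14}$$

**The total bounds the gain.** Call a counted turn *early* if $A_t\le\delta$ and *late* otherwise. This is determined before its voice is drawn. Let $L_1$ and $L_2$ be the products of the ratios $p_z/\bar p$ over early and late turns. Let $K_1$ and $K_2$ be the corresponding parts of $K$.

On paths of positive $Q$-probability with $A\le2\delta$, we have $P/Q=L_1L_2$. Since $(1-ab)^+\le(1-a)^++(1-b)^+$ for $a,b\ge0$,
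$$\mathrm{TV}(P,Q)\le\mathbb E_Q(1-L_1)^++\mathbb E_Q(1-L_2)^++Q(A>2\delta).$$

For the first term, apply (13) to the law that uses real voices on early turns only. This gives $K_1/\lambda+\lambda/8+C_0K_1$.

For the second, a late turn occurs with probability $Q(A>\delta)\le K/\delta$. Condition on the history just before the first late voice, apply (13) with $2\lambda$, and average. This gives $K_2/(2\lambda)+K/8+C_0K_2$.

For the third, $A>2\delta$ requires the late turns to contribute more than $\delta$. Its probability is at most $K_2/\delta=K_2/(2\lambda)$.

Adding the three bounds and using (14),
$$p^*-q^*\le\mathrm{TV}(P,Q)\le\frac\lambda8+\frac K\lambda+\Big(C_0+\frac18\Big)K\le\frac\lambda8+\frac{I^*}\lambda+(33+2C_0)I^*.$$
Choose $1/\lambda=32+1/\sqrt{8I^*}$, or let $\lambda\to0$ if $I^*=0$. The theorem follows with $C=65+2C_0$. □
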